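# ON THE MEMORY OF AN INERTIAL PROXIMAL ALGORITHM WITH A TIME SCALE: A SMOOTHNESS THRESHOLD IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast two orbits of the inertial proximal algorithm of Bagy, Chbani and Riahi approach each other, for convex functions having a minimizer and under their condition $c\ge\alpha^2$. Let the time scale be $\beta_k=k^r\ln^q k$ with $r>1$, $q\ge0$, and set $m_*=\max\{r+2,\frac32r+1\}$. If the function is of Hölder class $C^m$ on $\mathbb R^n$ with $m>m_*$, then orbits merge geometrically, at least at the rate obtained for the zero function, however degenerate the Hessian is. If $m<m_*$, $n\ge2$ and the step is small, two orbits may remain polynomially far apart. For $n\ge5$ we compute the worst rate below the threshold exactly, for every step. For $\beta_k=e^{\gamma k^r}$ with $0<r<1$, such counterexamples exist in $C^\infty$. The case $m=m_*$ is left open.

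**Keywords.** Convex optimization; Inertial proximal algorithm; Lyapunov exponent; Semi-algebraic approximation; Tikhonov regularization.

**2020 Mathematics Subject Classification.** 65K10, 90C25, 37N40.

## 1. INTRODUCTION

Let $\mathscr H$ be a real Hilbert space, and let $f:\mathscr H\to\mathbb R$ be a convex $C^1$ function whose gradient is Lipschitz continuous on bounded sets. We assume that the problem
$$\min\{f(x):x\in\mathscr H\}\tag{1.1}$$
has a solution, and write $x^*$ for the solution of minimum norm.

Attouch and Czarnecki [1] showed that a slowly vanishing Tikhonov term drives the heavy ball trajectories to $x^*$. Fast rates were added in [2], and Hessian-driven damping in [3]. Bagy, Chbani and Riahi [4] kept the Tikhonov coefficient fixed and placed a growing time scale in front of the gradient:
$$\ddot x+\alpha\dot x+\delta\tfrac{d}{dt}\nabla f(x)+\beta(t)\nabla f(x)+cx=0 .$$
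In [5] they discretized this system with step $\sqrt s$. With $d=(1+\alpha\sqrt s+cs)^{-1}$ and $\lambda_k=d(\delta\sqrt s+s\beta_k)$, their algorithm is
$$\begin{cases}y_k=x_k+d\,(x_k-x_{k-1}+\delta\sqrt s\,\nabla f(x_k)),\\ x_{k+1}=\operatorname{prox}_{\lambda_kf}(y_k-dsc\,x_k).\end{cases}\tag{IPATTH}$$
Their two model time scales are
$$\beta_k=k^r\ln^qk\quad(r>1,\ q\ge0),\tag{P}$$
$$\beta_k=e^{\gamma k^r}\quad(\gamma>0,\ 0<r<1).\tag{E}$$
For $c\ge\alpha^2$ they proved that, for some $\rho>0$,
$$\|x_k-x_{\beta_k}\|^2=\mathscr O\Big(\frac{\beta_{k+1}-\beta_k}{\beta_k}+e^{-\rho k}\Big),\tag{1.2}$$
where $x_\beta$ minimizes $f+\frac c{2\beta}\|\cdot\|^2$.

Estimate (1.2) has the form of a slow drift plus an exponential transient. This suggests a question. *Do the initial points enter only through such a transient, so that any two orbits merge exponentially fast?* Estimate (1.2) gives only a polynomial bound on their distance. Later strong convergence results for related methods, such as [6], also concern a single orbit.

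Sensitivity to the initial point has been studied for other inertial methods. Nesterov's method is polynomially stable on quadratics [7], but Attia and Koren [8] showed that it can be exponentially unstable on convex $C^{1,1}$ functions. Bolte, Pauwels and Vaiter [9] showed that derivatives propagated through the heavy ball method can diverge on a strongly convex $C^{1,1}$ function, whereas they converge in the $C^2$ case. Goujaud, Taylor and Dieuleveut [10] built heavy ball cycles that survive higher-order regularity. For (IPATTH) the relevant matrix is $\beta_k\nabla^2f(x_k)$. It is generally unbounded, and continuity of the Hessian says little about it.

**Our contribution.** Let $\Lambda(f)$ be the supremum of $\limsup_k\|x_k-x_k'\|^{1/k}$ over all pairs of orbits. For $f\in C^2$, let $\Lambda'(f)$ be the supremum of $\limsup_k\|\zeta_k\|^{1/k}$ over all solutions of the linearized algorithm along all orbits. Set
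$$m_*=\max\Big\{r+2,\ \frac{3r}2+1\Big\},\qquad R=\Big(1+cs-\frac{(2-\alpha\sqrt s)^2}{8}\Big)^{-1/2}.$$
Assume $c\ge\alpha^2$. Then $R>\sqrt d$, and $R>1$ exactly when $\sqrt s<2/(\alpha+\sqrt{8c})$. Also $R\to\sqrt2$ as $s\to0$. For convex $C^m$ functions on $\mathbb R^n$ having a minimizer, we obtain the following values.

| Time scale | Class | Dimension | $\sup_f\Lambda(f)$ | $\sup_f\Lambda'(f)$ |
|---|---|---|---|---|
| (P) | $m>m_*$ | $n\ge1$ | $\sqrt d$ | $\sqrt d$ |
| (P) | $2\le m<m_*$ | $n\ge5$ | $\min\{1,R\}$ | $R$ |
| (E) | $m=\infty$ | $n\ge5$ | $\min\{1,R\}$ | $R$ |

When $5\alpha\sqrt s+4cs<1$, exponential merging already fails in the plane in the last two situations. Thus $C^\infty$ regularity separates the two time scales of [5].

The first row is the main result. For $r>2$, the bound $\|x_k-x_{\beta_k}\|=\mathscr O(1/k)$ is too weak to control $\beta_k\nabla^2f(x_k)$. We show that, at most times, all orbits are much closer to a semi-algebraic curve of bounded complexity, along which the resolvent of the Hessian cannot oscillate often.

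The exponent $\frac32r+1$ has a simple interpretation. In a quartic well, a force of size $\beta_k^{-3/2}$ changes $\beta_k\nabla^2f$ by an amount of order one. Varying this force on the spatial scale $1/k$ costs $\beta_k^{-3/2}k^{m-1}$ in $C^m$.

Several tools are classical: G-stability [11], the freezing of slowly varying systems [12], Yomdin's use of Taylor polynomials to bound complexity [13], successive corrections of a slow motion [14], and Glaeser's inequality [15]. Prescribing Hessians along an orbit is in the spirit of [8], and rotating solutions appear in [10].

Section 2 contains the Lyapunov estimates. Section 3 proves merging above the threshold, and Section 4 constructs the counterexamples for both time scales. Section 5 shows that, for $r>4$, the bound on $\Lambda'$ needs finite dimension.

## 2. ESTIMATION OF THE DISTANCE BETWEEN TWO ORBITS

From now on we assume:
$$f\text{ is as in Section 1},\qquad\alpha,\delta,s>0,\qquad c\ge\alpha^2,\qquad\text{(P) or (E) holds}.\tag{$\mathbf H_0$}$$
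We use two facts from [5]. Every orbit converges strongly to $x^*$ (Propositions 4.1 and 4.2 there). Moreover, $\|x_{\beta_k}\|\le\|x^*\|$ and $\|x_{\beta_{k+1}}-x_{\beta_k}\|\le(1-\beta_k/\beta_{k+1})\|x^*\|$ (formula (2.2) and Lemma 2.2 there).

For noninteger $m$, the class $C^m$ consists of the functions whose derivatives of order $\lfloor m\rfloor$ are locally $(m-\lfloor m\rfloor)$-Hölder. Put
$$a=\alpha\sqrt s,\quad\kappa=cs,\quad p_0=1+a+\kappa=1/d,\quad p_1=2+a,$$
$$b_k=\delta\sqrt s+s\beta_{k-1},\qquad\varepsilon_k=\delta\sqrt s/b_{k-1}.$$
Then $p_1^2<4p_0$ and $R^{-2}=p_0-p_1^2/8$. For a sequence $\xi$, write $\Delta\xi_k=\xi_k-\xi_{k-1}$, $|\xi|_k=\|\xi_k\|+\|\xi_{k-1}\|$, and
$$(P\xi)_k=p_0\xi_k-p_1\xi_{k-1}+\xi_{k-2},\qquad(L\xi)_k=d(p_1\xi_{k-1}-\xi_{k-2}).$$
Thus $d(P\xi)_k=\xi_k-(L\xi)_k$. The algorithm reads
$$(Px)_k+u_k=\varepsilon_ku_{k-1},\qquad u_k=b_k\nabla f(x_k).\tag{2.1}$$
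In particular, $(u_k)$ is bounded. Since (2.1) can be solved for $x_{k-2}$, a sequence satisfying it for large $k$ is the tail of an orbit. The same holds for the linearization.

A *variation* is either the difference $\zeta=x-x'$ of two orbits or a solution of the linearization along an orbit $x=x'$. It satisfies
$$(P\zeta)_k+g_k=\varepsilon_kg_{k-1},\qquad\langle g_k,\zeta_k\rangle\ge0 .\tag{2.2}$$
Equivalently, $\zeta_k+dg_k=\iota_k$, where $\iota_k:=(L\zeta)_k+d\varepsilon_kg_{k-1}$. If $f\in C^2$, then
$$g_k=b_kH_k\zeta_k,\qquad H_k=\int_0^1\nabla^2f\big(x_k'+\theta(x_k-x_k')\big)\,d\theta .$$

**Proposition 2.1.** *Under $(\mathbf H_0)$, $\Lambda(f)\le\min\{1,R\}$. If $f\in C^2$, then also $\Lambda'(f)\le R$.*

*Proof.* Let $G_k=\frac12\|\frac{p_1}2\zeta_k-\zeta_{k-1}\|^2+\frac1{2R^2}\|\zeta_k\|^2$. Expanding the squares gives
$$\langle(P\zeta)_k,\zeta_k\rangle=G_k-R^2G_{k-1}+\tfrac{R^2}2\big\|R^{-2}\zeta_k-\tfrac{p_1}2\zeta_{k-1}+\zeta_{k-2}\big\|^2 .$$
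By (2.2), $G_k\le R^2G_{k-1}+\varepsilon_k\|g_{k-1}\|\|\zeta_k\|$ and
$$\|\zeta_k\|^2+d^2\|g_k\|^2\le\|\iota_k\|^2\le C\big(G_{k-1}+\varepsilon_k^2\|g_{k-1}\|^2\big).$$
For fixed $\eta>0$, the sequence $S_k=G_k+\eta\|g_k\|^2$ therefore satisfies $S_k\le(R^2+C\eta+o(1))S_{k-1}$. Letting $\eta\to0$ gives the bound $R$. The bound $1$ holds because orbits are bounded. □

The next estimate is uniform over all convex potentials.

**Lemma 2.1.** *There are $T\in\mathbb N$, $\eta\in(0,1)$ and $C$, depending only on $a$ and $\kappa$, with the following property. Let $Q$ be the proximal map of a proper lower semicontinuous convex function, with $Q(0)=0$. If*
$$\|\xi_j-Q((L\xi)_j)\|\le\eta\|(L\xi)_j\|+e\qquad(k<j\le k+T),$$
*then $|\xi|_{k+T}\le\frac12|\xi|_k+Ce$.*

*Proof.* Write $Q=\operatorname{prox}_{d\Psi}$ with $\Psi\ge0=\Psi(0)$. Suppose first that $\xi_j=Q((L\xi)_j)$ for all $j>k$, so that $g_j:=-(P\xi)_j\in\partial\Psi(\xi_j)$. Set
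$$v_j=\Delta\xi_j+a\xi_j,\qquad E_j=\tfrac12\|v_j\|^2+\tfrac\kappa2\|\xi_j\|^2+\Psi(\xi_j).$$
Pair the identity $\Delta v_j+\kappa\xi_j+g_j=0$ with $v_j$. By convexity, for $j\ge k+2$,
$$E_j-E_{j-1}+\tfrac\kappa2\|\Delta\xi_j\|^2+a\kappa\|\xi_j\|^2+a\Psi(\xi_j)\le0 .$$
Hence $(1+\theta)E_j\le E_{j-1}$ for some $\theta=\theta(a,\kappa)>0$. Since $\Psi(\xi_{k+1})\le\langle g_{k+1},\xi_{k+1}\rangle$, we have $E_{k+1}\le C|\xi|_k^2$. Also $|\xi|_j^2\le CE_j$. We may thus fix $T$ so that $|\xi|_{k+T}\le\frac14|\xi|_k$.

In general, let $\bar\xi$ be the exact sequence with the same values as $\xi$ at $k-1$ and $k$. Since $Q$ is nonexpansive and $\|(L\xi)_j\|\le2|\xi|_{j-1}$,
$$|\xi|_j\le5|\xi|_{j-1}+e,\qquad|\xi-\bar\xi|_j\le3|\xi-\bar\xi|_{j-1}+2\eta|\xi|_{j-1}+e .$$
Thus $|\xi-\bar\xi|_{k+T}\le C_T(\eta|\xi|_k+e)$, and it suffices to take $\eta$ small. □

**Lemma 2.2.** *Under (P), every orbit satisfies $\|x_k-x_{\beta_k}\|=\mathscr O(1/k)$.*

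*Proof.* Fix $k$, and put $z=x_{\beta_k}$ and $Q(y)=\operatorname{prox}_{ds\beta_kf}((1-d\kappa)z+y)-z$. Then $Q(0)=0$. For $k<j\le k+T$, equation (2.1) gives
$$x_j+ds\beta_k\nabla f(x_j)=(Lx)_j+d\varepsilon_ju_{j-1}+d(s\beta_k/b_j-1)u_j=(Lx)_j+\mathscr O(1/k).$$
So Lemma 2.1 applies to $\xi_j=x_j-z$ with $e=\mathscr O(1/k)$. As $\|x_{\beta_{k+T}}-x_{\beta_k}\|=\mathscr O(1/k)$, the numbers $D_k=|x-x_{\beta_k}|_k$ satisfy $D_{k+T}\le\frac12D_k+C/k$. The claim follows. □

For $f\in C^2$, put $M_k=(I+db_kH_k)^{-1}$. Then $\zeta_k=M_k\iota_k$ and $dg_k=(I-M_k)\iota_k$. The state $\Xi_k=(\zeta_k,\zeta_{k-1},dg_k)$ therefore obeys
$$\Xi_k=\mathcal A(M_k,\varepsilon_k)\,\Xi_{k-1},\tag{2.3}$$
where $\mathcal A$ is bounded and Lipschitz on $\{0\preceq M\preceq I,\ 0\le\varepsilon\le1\}$.

**Lemma 2.3.** *If $\mathscr H=\mathbb R^n$ and $\frac1K\sum_{k\le K}\|M_k-M_{k-1}\|\to0$, then $\limsup\|\zeta_k\|^{1/k}\le\sqrt d$.*

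*Proof.* When $\varepsilon=0$, the third component of the state does not feed back. On an eigenspace of $M$ with eigenvalue $\sigma\in[0,1]$, the first two components have characteristic polynomial $z^2-\sigma dp_1z+\sigma d$. Its roots have modulus $\sqrt{\sigma d}$, because $p_1^2<4p_0$. Schur triangularization gives $\|\mathcal A(M,0)^j\|\le Cj\,d^{j/2}$, uniformly in $M$.

Given $\lambda>\sqrt d$, fix $j$ with $Cj\,d^{j/2}\le\lambda^j/2$, and cut time into blocks of length $j$. On a block where $\sum(\|M_k-M_{k-1}\|+\varepsilon_k)$ is below a small fixed constant, the product of the matrices in (2.3) has norm at most $\lambda^j$. The other blocks have density zero and uniformly bounded products. Hence the rate is at most $\lambda$. □

## 3. EXPONENTIAL MERGING OF THE ORBITS OF (IPATTH)

We need two facts from real algebraic geometry [16, Chapters 2 and 3]. A map defined by a first-order formula with polynomial inequalities is semi-algebraic. If a real function $g(\omega,t)$ is semi-algebraic, with $\omega$ a finite-dimensional parameter and $t\in\mathbb R$, then $\mathbb R$ splits into at most $C$ intervals on which $g(\omega,\cdot)$ is monotone, with $C$ independent of $\omega$.

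**Lemma 3.1.** *Let $g(\omega,t)$ be semi-algebraic with values in a Euclidean space. There is $C$ such that, for all $\omega$, $A>0$ and $N\ge1$, at most $C\sqrt N$ integers $k$ satisfy*
$$\|g(\omega,k)\|\le A,\qquad\|g(\omega,k-1)\|\le A,\qquad\|g(\omega,k)-g(\omega,k-1)\|>A/\sqrt N .$$

*Proof.* Each component, truncated to $[-A,A]$, has a bounded number of monotone pieces. Its total variation over $\mathbb Z$ is therefore at most $CA$. □

The next lemma is a matrix form of Glaeser's inequality.

**Lemma 3.2.** *Let $f\in C^m(\mathbb R^n)$ be convex, with $m>3$ not an integer. Put $\nu=\min\{m-2,2\}$ and $H=\nabla^2f$. For $x$ in a bounded set, $\lambda\ge1$ and $\theta:=\lambda^{1/\nu}\|v\|\le1$,*
$$\pm\lambda\big(H(x+v)-H(x)\big)\preceq C\theta\,\big(I+\lambda H(x)\big).$$

*Proof.* Write $v=\theta v_0$ with $\|v_0\|=\lambda^{-1/\nu}$. Taylor's formula and $H(x\mp v_0)\succeq0$ give $\pm H'(x)v_0\preceq H(x)+C\lambda^{-1}I$. A second use of Taylor's formula gives
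$$\pm\big(H(x+v)-H(x)\big)\preceq\theta\big(H(x)+C\lambda^{-1}I\big)+C\theta^\nu\lambda^{-1}I .$$
Since $\nu>1$, the claim follows. □

**Theorem 3.1.** *Assume $(\mathbf H_0)$ with the time scale (P). Let $\mathscr H=\mathbb R^n$ and $f\in C^m$ with $m>m_*$. Then*
$$\Lambda(f)\le\sqrt d\qquad\text{and}\qquad\Lambda'(f)\le\sqrt d .$$
*Both bounds are attained by $f=0$.*

*Proof.* For $f=0$, variations solve $P\zeta=0$, whose characteristic roots have modulus $\sqrt d$. We turn to the upper bounds.

Decreasing $m$ slightly, we may assume that it is not an integer. Let $\nu=\min\{m-2,2\}>1$. The inequality $m>m_*$ gives $m-2>r$ and $r/\nu<m-1-r$. So we can fix $\tau$ and $\epsilon\in(0,\frac12)$ with
$$\frac r\nu<\tau<\min\{r,\ (1-2\epsilon)(m-1)-r\},\qquad(1-2\epsilon)(m-2)>r.\tag{3.1}$$
Let $x,x'$ be two orbits, possibly equal. For large $K$, put
$$N=\lfloor K^\epsilon\rfloor,\qquad W=\{K,\dots,K+N\},\qquad\rho=K^{2\epsilon-1}.$$
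By Lemma 2.3, it suffices to prove that
$$\sum_{k\in W}\|M_k-M_{k-1}\|=o(N).\tag{3.2}$$
All constants below are independent of $K$. A set of integers is called *negligible* if it has $\mathscr O(\sqrt N\ln K)$ elements.

*Step 1: a polynomial model.* By Lemma 2.2, for $K-2\le k\le K+N$ both orbits lie in the closed ball $B$ of center $x_{\beta_K}$ and radius $\rho$. Let $\pi$ be the Taylor polynomial of $f$ of degree $\lfloor m\rfloor$ at $x_{\beta_K}$, plus $C_0\rho^{m-2}\|\cdot-x_{\beta_K}\|^2$. For a large fixed $C_0$, we have on $B$
$$\nabla^2\pi\succeq0,\qquad\|\nabla\pi-\nabla f\|\le C\rho^{m-1},\qquad\|\nabla^2\pi-\nabla^2f\|\le C\rho^{m-2}.\tag{3.3}$$
Let $\tilde f$ equal $\pi$ on $B$ and $+\infty$ elsewhere.

Let $\tilde b(t)$ be the maximum of $1$ and the Taylor polynomial at $K$ of $\delta\sqrt s+s(t-1)^r\ln^q(t-1)$. With a sufficiently large fixed degree, $|\tilde b(k)/b_k-1|\le K^{-r}$ on $W$. Put $J_t=\operatorname{prox}_{d\tilde b(t)\tilde f}$. By (2.1), for $k\in W$,
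$$x_k=J_k\big((Lx)_k+e_k\big),\qquad e_k=d\varepsilon_ku_{k-1}+d\big(\tilde b(k)\nabla\pi(x_k)-u_k\big).\tag{3.4}$$
From (3.1), (3.3) and the boundedness of $(u_k)$, we get $\|e_k\|=\mathscr O(K^{-\tau})$.

Every function of $t\in\mathbb R$ constructed below is semi-algebraic jointly in $t$ and in a fixed number of parameters, such as the polynomial coefficients and the center and radius of $B$. Thus Lemma 3.1 applies with constants independent of $K$.

*Step 2: a reference curve.* For a function $X$ on $\mathbb R$, set
$$DX(t)=(1+a)\big(X(t)-X(t-1)\big)-\big(X(t-1)-X(t-2)\big),$$
so that $P=D+\kappa$. Start from $X_0\equiv x_{\beta_K}$, and define $X_{i+1}(t)\in B$ as the unique solution of
$$\kappa X_{i+1}(t)+\tilde b(t)\,\partial\tilde f(X_{i+1}(t))\ni-DX_i(t).\tag{3.5}$$
Let $Y_i=X_{i+1}-X_i$. Then $\|Y_0\|\le1$, and monotonicity gives $\|Y_{i+1}(t)\|\le\kappa^{-1}\|DY_i(t)\|$.

Suppose that $\|Y_i(k)\|\le C_iN^{-i/2}$ outside a negligible set. Lemma 3.1 with $A=C_iN^{-i/2}$ shows that $\|DY_i(k)\|=\mathscr O(N^{-(i+1)/2})$ outside a negligible set. The same bound then holds for $Y_{i+1}(k)$. By induction, these estimates hold for each fixed $i$.

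Fix $i$ with $\epsilon(i+1)/2>\tau$, and put
$$X=X_{i+1},\qquad Z=X-d(\kappa X+DX_i),\qquad Q_t(y)=J_t(Z(t)+y)-X(t).$$
By (3.5), $X(t)=J_t(Z(t))$. Hence $Q_t$ is a proximal map with $Q_t(0)=0$. Moreover, $Z(k)-(LX)_k=d\,DY_i(k)$. So (3.4) shows that $\xi_k=x_k-X(k)$ satisfies
$$\|\xi_k-Q_k((L\xi)_k)\|=\mathscr O(K^{-\tau})\tag{3.6}$$
for $k\in W$ outside a negligible set.

*Step 3: the orbits approach the curve.* Let $T$ and $\eta$ be given by Lemma 2.1. Since the dimension is finite, there is a set $\mathcal N$ of $\mathscr O(\ln K)$ nonzero points with the following property: each $y$ with $K^{-\tau}\le\|y\|\le1$ lies within $\frac\eta4\|y\|$ of a point of $\mathcal N$.

For $y'\in\mathcal N$ we have $\|Q_t(y')\|\le\|y'\|$. By Lemma 3.1, outside a negligible set,
$$\|Q_k(y')-Q_{k-1}(y')\|\le N^{-1/2}\|y'\|\qquad\text{for all }y'\in\mathcal N.\tag{3.7}$$
Suppose that (3.6) and (3.7) hold at all indices $k+1,\dots,k+T$ in $W$. The maps $Q_t$ are nonexpansive, so for $k<j\le k+T$ and large $K$,
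$$\|Q_j(y)-Q_k(y)\|\le\eta\|y\|+2K^{-\tau}\qquad(\|y\|\le1).$$
We may take $y=(L\xi)_j$, because $\|\xi_l\|\le2\rho$ for $K-2\le l\le K+N$. Lemma 2.1 with $Q=Q_k$ then gives
$$|\xi|_{k+T}\le\tfrac12|\xi|_k+CK^{-\tau}.\tag{3.8}$$

Call $k$ *good* if all integers of $[k-\ln^2K,\,k]$ belong to $W$ and satisfy (3.6), for both orbits, and (3.7). Only $\mathscr O(\sqrt N\ln^3K)=o(N)$ elements of $W$ are not good. Iterating (3.8) over the blocks preceding a good $k$, we obtain
$$\|x_k-X(k)\|+\|x'_k-X(k)\|=\mathscr O(K^{-\tau}).\tag{3.9}$$

*Step 4: the resolvents vary slowly.* Let $\lambda=db_K=K^{r+o(1)}$. For good $k$, consider the matrices
$$I+db_kH_k,\qquad I+\lambda H_k,\qquad I+\lambda\nabla^2f(X(k)),\qquad I+\lambda\nabla^2\pi(X(k)).$$
Each is within a factor $1+o(1)$ of the next in the order of symmetric matrices, uniformly in $k$:

- for the first pair, because $b_k/b_K\to1$;
- for the second, by (3.9) and Lemma 3.2, because $\lambda^{1/\nu}K^{-\tau}\to0$;
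- for the third, by (3.3), because $\lambda\rho^{m-2}\to0$.

All four matrices dominate $I$. Hence $\|M_k-\tilde M(k)\|=o(1)$ for good $k$, where
$$\tilde M(t)=\big(I+\lambda\nabla^2\pi(X(t))\big)^{-1}.$$
The function $\tilde M$ is semi-algebraic and uniformly bounded. By Lemma 3.1, its increments are $\mathscr O(N^{-1/2})$ outside a negligible set. Thus $\|M_k-M_{k-1}\|=o(1)$ for all but $o(N)$ elements of $W$, and it is at most $1$ for the others. This proves (3.2). □

## 4. PERSISTENT MEMORY FOR THE TWO PARTICULAR TIME SCALES

**Theorem 4.1.** *Let $\alpha,\delta,s>0$ and $c\ge\alpha^2$. Assume either (P) and $2\le m<m_*$, or (E) and $m=\infty$. Let $\mathcal F$ be the set of convex $C^m$ functions on $\mathbb R^n$ having a minimizer.*

i) *If $n\ge5$, then $\sup_{\mathcal F}\Lambda=\min\{1,R\}$ and $\sup_{\mathcal F}\Lambda'=R$.*

ii) *Suppose that $n\ge5$ and $R>1$, or that $n\ge2$ and $5\alpha\sqrt s+4cs<1$. Then some $f\in\mathcal F$ has two orbits with $\|x_k-x_k'\|\ge1/\beta_k$ for all large $k$.*

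We first construct a slowly moving orbit on a line. We then modify the function near its points.

### 4.1. A one-dimensional orbit

Let $\phi_0$ and $\psi$ be the even convex $C^\infty$ functions, vanishing at $0$, such that $\phi_0'(t)=e^{-1/t}$ and $\psi'(t)=t^2e^{-1/t}$ for $t>0$. Put $\phi=\phi_0+\psi$ and $\omega_k=\ln(b_k/b_{k-1})$. We have $\omega_k\sim r/k$ under (P), and $\omega_k\sim\gamma rk^{r-1}$ under (E).

**Lemma 4.1.** *Let $(1-t_k)$ be an orbit for the function $x\mapsto\phi(1-x)$. Then*
$$b_ke^{-1/t_k}\to\kappa,\qquad t_k\sim1/\ln b_k,\qquad t_{k-1}-t_k\sim t_k^2\omega_k .$$

*Proof.* We know that $t_k\to0$. By (2.1), the numbers $h_k=b_k\phi'(t_k)$ satisfy $h_k=\kappa-(Pt)_k+\varepsilon_kh_{k-1}$. Thus $h_k\to\kappa$, which gives the first two claims.

Since $(\ln\phi')'(t)\sim t^{-2}$ as $t\downarrow0$, taking differences in $\ln\phi'(t_k)=\ln h_k-\ln b_k$ gives
$$\Delta t_k=(1+o(1))\,t_k^2\,\big(\mathscr O(|\Delta h_k|)-\omega_k\big).$$
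On the other hand, $\Delta h_k=-(P\Delta t)_k+\varepsilon_k\Delta h_{k-1}+h_{k-2}\Delta\varepsilon_k$, and $\Delta\varepsilon_k=o(\omega_k)$. So $D_k=|\Delta h_k|/\omega_k$ satisfies $D_k\le o(1)(1+D_k+D_{k-1}+D_{k-2})$. Hence $D_k\to0$, and the last claim follows. □

### 4.2. Realization of prescribed orbits

Choose an exponent $\mu$ as follows.

- Under (E), and under (P) with $r>2$, take $\mu=4$.
- Under (P) with $r\le2$, take $\max\{m,3\}<\mu<r+2$.

Set $\ell_k=b_k^{-1/(\mu-2)}$ and $\rho_k=t_k^3\omega_k$. We claim that
$$\ell_k=o(t_k\rho_k),\qquad\ell_kb_k^{-1}\rho_k^{1-m}\to0,\tag{4.1}$$
where, under (E), the second relation holds for every finite $m$.

Under (E), $t_k$ and $\rho_k$ decay polynomially, while $\ell_k$ decays faster than every power. Under (P), $t_k=k^{o(1)}$ and $\rho_k=k^{-1+o(1)}$. So (4.1) follows from $\mu<r+2$ and $m<r+1+\frac r{\mu-2}$. For $r>2$, the latter inequality is exactly $m<\frac32r+1$.

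Let $U\ge0$ be a convex $C^m$ function on $\mathbb R^{n-1}$, homogeneous of degree $\mu$. For $X=(t,w)\in\mathbb R\times\mathbb R^{n-1}$, define
$$F(X)=\phi_0(t)+\psi(\|X\|)+U(w).$$
This function is convex, and $\nabla F(t,0)=(\phi'(t),0)$. Let $B_k$ be the ball of center $c_k=(t_k,0)$ and radius $\rho_k$. By Lemma 4.1, these balls are disjoint for large $k$, and $\|X\|e^{-1/\|X\|}\sim\kappa t_k/b_k$ on $B_k$. Differentiating $\psi(\|X\|)$, we obtain on $B_k$
$$\nabla^2F\succeq\frac{\kappa t_k}{2b_k}I,\qquad\nabla_wF=\nabla U(w)+\mathscr O\Big(\frac{t_k}{b_k}\Big)w,\qquad\|\partial_t\nabla_wF\|=\mathscr O\Big(\frac{\|w\|}{t_kb_k}\Big).\tag{4.2}$$

**Lemma 4.2.** *Let $w_k^\pm=\mathscr O(\ell_k)$, and put*
$$\xi_k=w_k^+-w_k^-,\qquad g_k=b_k\big[\nabla_wF(t_k,w_k^+)-\nabla_wF(t_k,w_k^-)\big].$$
*Suppose that $(P\xi)_k+g_k=\varepsilon_kg_{k-1}$ for large $k$. Then there is a convex $\tilde F\in C^m$, minimal at $0$, such that both sequences $(1-t_k,w_k^\pm)$ are tails of orbits for $f(x,w)=\tilde F(1-x,w)$. If $w^+=w^-$, then $\nabla^2\tilde F=\nabla^2F$ at the points $(t_k,w_k^+)$.*

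*Proof.* Define $v_k$ by $v_{k_0}=0$ and $(Pw^+)_k+v_k=\varepsilon_kv_{k-1}$. Since $\ell_k/\ell_{k-1}\to1$, we have $v_k=\mathscr O(\ell_k)$. We look for
$$A_k(X)=\langle G_k,X-c_k\rangle+(t-t_k)\langle G_k',w\rangle$$
such that
$$\partial_t(F+A_k)(t_k,w_k^\pm)=\phi'(t_k),\qquad b_k\nabla_w(F+A_k)(t_k,w_k^+)=v_k.\tag{4.3}$$
First choose $G'_k$ parallel to $\xi_k$ so that the two $t$-derivatives agree, with $G_k'=0$ if $\xi_k=0$. By (4.2), $G_k'=\mathscr O(\ell_k/(t_kb_k))$. Then (4.3) determines $G_k$. By (4.2) and $\ell_k^{\mu-1}=\ell_k/b_k$, we get $G_k=\mathscr O(\ell_k/b_k)$.

Let $\chi$ be a smooth function supported in the open unit ball and equal to $1$ near $0$. Put
$$\Theta_k(X)=A_k(X)\,\chi\Big(\frac{X-c_k}{\rho_k}\Big),\qquad\tilde F=F+\sum_{k\ge k_1}\Theta_k .$$
By scaling, $\|\Theta_k\|_{C^j}\le C_j\ell_kb_k^{-1}\rho_k^{1-j}$ for every real $j\ge0$. The supports are disjoint, so the series converges in $C^m$ by (4.1).

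Also by (4.1), $\|\nabla^2\Theta_k\|=o(t_k/b_k)$. In view of (4.2), $\tilde F$ is convex if $k_1$ is large. Moreover, $\nabla\tilde F(0)=0$.

Since $\ell_k=o(\rho_k)$, we have $\tilde F=F+A_k$ near $(t_k,w_k^\pm)$. By (4.3), the first coordinate of each sequence satisfies (2.1). The scaled gradients in $w$ are $v_k$ and $v_k-g_k$, so the other coordinates satisfy (2.1) as well. Finally, if $w^+=w^-$, then $A_k$ is affine and does not change the Hessian. □

### 4.3. Proof of Theorem 4.1

The upper bounds are given by Proposition 2.1. For the lower bounds it suffices to treat $n=5$ and $n=2$, since we may add variables on which $f$ does not depend.

*Dimension five.* Write $w=(y,z)$ with $y,z\in\mathbb R^2\cong\mathbb C$, and set
$$V(y,z)=\langle y,z\rangle^2+\tfrac12|y|^4+\tfrac12|z|^4,\qquad U=V^{\mu/4}.$$
The second derivative of $V$ in a direction $(\hat y,\hat z)$ is at least
$$4\langle y,z\rangle\langle\hat y,\hat z\rangle+2|y|^2|\hat y|^2+2|z|^2|\hat z|^2\ge0 .$$
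So $V$ is convex, its gauge $V^{1/4}$ is a norm, and $U$ is convex. If $\mu=4$, then $U$ is a polynomial. Otherwise $U$ is smooth away from $0$ and homogeneous of degree $\mu>m$. In both cases $U\in C^m$.

Let $0<\lambda<R$. Since $p_1^2R^2<8$, we may choose $\theta$ with $\cos\theta=p_1\lambda/4$. Then
$$\Omega:=-\big(p_0-p_1\lambda^{-1}e^{-i\theta}+\lambda^{-2}e^{-2i\theta}\big)$$
satisfies $\operatorname{Re}\Omega=\lambda^{-2}-R^{-2}>0$. Put $y_k=t_k\ell_k\lambda^ke^{ik\theta}$, and define $\hat g_k$ by $\hat g_{k_0}=0$ and $(Py)_k+\hat g_k=\varepsilon_k\hat g_{k-1}$. Then $\hat g_k/y_k\to\Omega$.

Assume first that $\lambda\le1$, so that $\eta_k=t_k\lambda^k\to0$. We seek $z_k=\ell_ke^{ik\theta}Z$ with $b_k\nabla_yF(t_k,y_k,z_k)=\hat g_k$. Divide this equation by $y_k$ and use $b_k\ell_k^{\mu-2}=1$. It becomes
$$\tfrac\mu2V(\eta_k,Z)^{\mu/4-1}\big(Z\operatorname{Re}Z+\eta_k^2\big)+\mathscr O(t_k)=\hat g_k/y_k.\tag{4.4}$$
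The left side is continuous in $Z$. On compact subsets of the half-plane $\operatorname{Re}Z>0$, it converges uniformly to
$$\Phi(Z)=\tfrac\mu2\big(|Z|^4/2\big)^{\mu/4-1}Z\operatorname{Re}Z .$$
The map $\Phi$ preserves arguments and is homogeneous of degree $\mu-2$, so it is a homeomorphism of this half-plane.

Write (4.4) as $Z=\Phi^{-1}(\Omega+o(1))$ on a closed disc around $\Phi^{-1}(\Omega)$. Brouwer's theorem gives a solution in this disc for large $k$. Hence $z_k=\mathscr O(\ell_k)$.

As $F$ is even in $y$, Lemma 4.2 applies to $w_k^\pm=(\pm y_k,z_k)$. It gives two orbits with
$$\|x_k-x_k'\|=2t_k\ell_k\lambda^k\qquad\text{for large }k.$$
Since $(t_k\ell_k)^{1/k}\to1$, this proves $\sup\Lambda=\min\{1,R\}$. If $R>1$, take $\lambda=1$. Because $\mu>3$, we have $t_k\ell_k\ge1/\beta_k$ for large $k$, which gives ii) in this case.

Now let $\lambda<R$ be arbitrary. The equation $b_k\nabla^2_{yy}F(t_k,0,z_k)\,y_k=\hat g_k$ has the form (4.4) with $\eta_k=0$, so it is solved in the same way. Apply Lemma 4.2 to $w_k^+=w_k^-=(0,z_k)$. By evenness, the mixed second derivatives between $y$ and $(t,z)$ vanish at $y=0$. Thus $(0,y_k,0)$ solves the linearization, and $\Lambda'(f)\ge\lambda$. This completes i).

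*Dimension two.* Assume $5a+4\kappa<1$, and take $U(w)=|w|^\mu$. Let $\bar\xi$ be the periodic sequence with period $(4,7,1,-4,-7,-1)$. The quotient $-(P\bar\xi)_k/\bar\xi_k$ takes the three positive values
$$\frac{1-5a-4\kappa}4,\qquad\frac{2-3a-7\kappa}7,\qquad9+6a-\kappa .$$
Put $\xi_k=t_k\ell_k\bar\xi_k$, and define $g_k$ by $g_{k_0}=0$ and $(P\xi)_k+g_k=\varepsilon_kg_{k-1}$. For large $k$, the quotient $g_k/\xi_k$ stays in a compact subset of $(0,\infty)$.

By (4.2), the continuous function
$$y\mapsto\frac{b_k}{\xi_k}\Big[\partial_wF\big(t_k,y+\tfrac{\xi_k}2\big)-\partial_wF\big(t_k,y-\tfrac{\xi_k}2\big)\Big]$$
is $o(1)$ at $y=0$. At $y=A\ell_k$ it tends to $\mu(\mu-1)A^{\mu-2}$. For a large fixed $A$, it therefore takes the value $g_k/\xi_k$ at some $y_k\in[0,A\ell_k]$. Lemma 4.2 with $w_k^\pm=y_k\pm\xi_k/2$ gives two orbits at distance $|\xi_k|\ge1/\beta_k$ for large $k$. □

## 5. AN EXAMPLE IN INFINITE DIMENSION

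The proof of Theorem 3.1 uses finite dimension in an essential way. The following example shows that this is not only a feature of the proof.

**Proposition 5.1.** *Let $\alpha,\delta,s>0$ and $c\ge\alpha^2$, and assume (P) with $r>4$. For every $\lambda\in(0,R)$, there is a convex $C^\infty$ function $f$ on $\mathbb R\times\ell^2(\mathbb Z)$, satisfying $(\mathbf H_0)$, with $\Lambda'(f)\ge\lambda$.*

*Proof.* Let $\cos\theta=p_1R/4$, so that $\cos2\theta<0$. Choose unit vectors $e_j\in\ell^2(\mathbb Z)$ with
$$\langle e_i,e_j\rangle=(\lambda/R)^{|i-j|}\cos((i-j)\theta).$$
The symbol of this Toeplitz matrix is an average of two Poisson kernels. So the $e_j$ can be taken to form a Riesz basis, and the shift $Se_j=e_{j+1}$ is unitary.

Define a bounded operator by $\mathcal Te_j=t_je_j$ for $j\ge k_0$ and $\mathcal Te_j=-e_j$ for $j<k_0$, where $(t_k)$ comes from Lemma 4.1 and $k_0$ is large. Fix $\frac12<\sigma<1-\frac2r$, and put
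$$F(t,y)=\phi(t)+e^{-\sigma/|t|}\|(\mathcal T-t)y\|^2+(1+t^2)\|y\|^4 .$$

We first check convexity near $0$. For $|t|\le\frac18$, the second derivative of the last term in a direction $(\hat t,\hat y)$ is at least $\|y\|^4\hat t^2+\|y\|^2\|\hat y\|^2$. That of the middle term is at least
$$-E\,\big(\|y\||\hat t|\|\hat y\|+\|y\|^2\hat t^2\big),\qquad E=Ct^{-4}e^{-\sigma/|t|}.$$
By Young's inequality, the second derivative of $F$ is at least $(\phi''(t)-E^2/2)\hat t^2$. This is nonnegative for small $t$, because $2\sigma>1$.

Next, multiply $F$ by a smooth radial cutoff supported in a ball where $F$ is convex. Add a large multiple of a smooth convex radial function that vanishes near $0$ and is strongly convex where the cutoff varies. We obtain a convex $C^\infty$ function $\tilde F$, equal to $F$ near $0$, with Hessian bounded on bounded sets. For $f(x,y)=\tilde F(1-x,y)$, the sequence $(1-t_k,0)$ is the tail of an orbit.

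Along this orbit, the $y$-space is invariant under the Hessian, which acts there as
$$H_k=2e^{-\sigma/t_k}(\mathcal T-t_k)^*(\mathcal T-t_k).$$
We have $H_ke_k=0$. By Lemma 4.1, $|t_j-t_k|\ge k^{-1-o(1)}$ for $j\ne k$. The Riesz basis property then gives $b_kH_k\succeq k^{r(1-\sigma)-2-o(1)}I$ on $e_k^\perp$, and this lower bound tends to infinity. Hence $S^{-k}M_kS^k$ converges in norm to the orthogonal projection $\Pi$ onto $\mathbb Re_0$.

In the variables $S^{-k}\Xi_k$, the operators in (2.3) therefore converge in norm to $\mathcal B=\mathcal A(\Pi,0)S^{-1}$. In the limiting system, $\zeta_k=c_ke_k$ with real $c_k$ after one step, and after three steps
$$p_0c_k-p_1\tfrac\lambda R\cos\theta\;c_{k-1}+\tfrac{\lambda^2}{R^2}\cos2\theta\;c_{k-2}=0 .$$
So $\mathcal B^3$ has rank two, and the nonzero eigenvalues of $\mathcal B$ are the two characteristic roots of this recurrence. One is $\lambda$. The other is negative and smaller in modulus, since the product of the roots is negative and their sum is positive.

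Choose an equivalent norm in which $\mathcal B$ has norm less than $\lambda$ on the complementary spectral subspace. For large $k$, the cone where the $\lambda$-component dominates is invariant under the perturbed operators. On this cone, the modulus of that component is multiplied by $\lambda+o(1)$ at each step. This gives a solution with $\|\Xi_k\|^{1/k}\to\lambda$. By (2.2), $(g_k)$ has no larger exponential rate than $(\zeta_k)$, so $\limsup\|\zeta_k\|^{1/k}=\lambda$. □

**Remark 5.1.** We have not treated the critical class $m=m_*$, nor determined the exact worst rates below the threshold in dimensions $n\le4$. Proposition 5.1 concerns only the linearized rate, and only $r>4$.
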